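\documentclass[reprint,aps,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\dth}{\Delta\vartheta}
\newcommand{\va}{\vec{\alpha}}
\newcommand{\vx}{\vec{\xi}}
\newcommand{\W}{\mathbf{W}}

\begin{document}

\title{A short proof of guaranteed recognition in mirrored networks of Kuramoto-type oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The oscillatory memory of Heger and Krischer comes with an explicit bound on the number of wrong pixels that it can correct. The original derivation combines confining hyperplanes with a classification of all attractors. We give a direct proof that needs neither: one estimate of the local fields yields a linear differential inequality, which forces each pixel to approach its correct value monotonically. The proof covers the entire original region of attraction, boundary included. It also gives a rate of convergence and identifies the exceptional initial states, namely those with a pixel exactly at the wrong binary value.
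\end{abstract}

\maketitle

\section{Introduction}

Weakly interacting oscillators can lock their phases, and a large network may have many different locked states \cite{Pikovsky}. This multistability can be used for computation; see \cite{Allibhoy} for a recent survey.

One such use is an \emph{autoassociative memory}, a device that restores a stored pattern from a damaged copy. Following Hopfield \cite{Hopfield}, one makes the stored patterns attractors and takes the damaged copy as the initial state. How much damage can be repaired is then a question about basins of attraction.

For Kuramoto oscillators with Hebbian coupling, orthogonal patterns lie on a common degenerate attractor \cite{Hoelzel}. A second harmonic in the coupling separates them \cite{Nishikawa}, and basin estimates are known for that model with two stored patterns \cite{Li}. They are also known for oscillators on honeycomb graphs \cite{Ogranovich}. Heger and Krischer \cite{HK} (see also the thesis \cite{Heger}) introduced a different design, called MONACO, with two mirrored subnetworks. Their main result is a lower bound on its basins, and with it a recognition criterion, for any number of arbitrary patterns.

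Their derivation confines the state by hyperplanes and then argues that the confined region contains a single attractor. This route has two costs:
\begin{itemize}
\item The confinement takes a long chain of worst-case estimates, and the second step relies on a classification of all attractors by a Lyapunov function and by linearization.
\item A confined trajectory can still end at an unstable fixed point. The argument does not tell which initial states do so.
\end{itemize}

Here we prove convergence directly, with a single differential inequality. No result of \cite{HK} is assumed.

Section~\ref{sec:model} recalls the architecture, and Sec.~\ref{sec:dyn} introduces the averaged dynamics. Section~\ref{sec:basin} contains the theorem and its complete proof. We compare it with earlier work in Sec.~\ref{sec:disc} and conclude in Sec.~\ref{sec:sum}. The appendices give short derivations of the averaged equation and of the classification of attractors.

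\section{The mirrored architecture}
\label{sec:model}

Fix $M\geq1$ memorized patterns $\va^1,\dots,\va^M\in\{\pm1\}^N$, and let
\begin{equation}
S_{ij}=\sum_{m=1}^M\alpha_i^m\alpha_j^m
\end{equation}
be their Hebbian matrix. The network of \cite{HK} has two groups of $N$ oscillators. For $\{a,b\}=\{1,2\}$ and a small $\epsilon>0$, their phases obey
\begin{align}
\dot\vartheta_i^{[a]}=\Omega_i&+\frac{\epsilon}{N}\cos\vartheta_i^{[a]}\sum_{j=1}^N\sin\vartheta_j^{[a]}\nonumber\\
&\times\sum_{k,l=1}^N S_{kl}\sin\vartheta_k^{[b]}\sin\vartheta_l^{[b]}.
\label{eq:full}
\end{align}
The frequencies $\Omega_i$ are positive and distinct, they satisfy $3\Omega_{\min}>\Omega_{\max}$, and the differences $\Omega_i-\Omega_j$ with $i\neq j$ are all different.

Pixel $i$ is stored in the phase difference $\dth_i=\vartheta_i^{[1]}-\vartheta_i^{[2]}$ and has the value $\alpha_i=\cos\dth_i$. The state $\va$ therefore lies in the cube $[-1,1]^N$, whose corners are the binary patterns. Recognition of a binary pattern $\vx$ means that $\va\to\vx$.

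We measure the overlap among the memorized patterns by
\begin{equation}
\Sigma_{m'}=\sum_{m\neq m'}\big|\langle\va^m,\va^{m'}\rangle\big|,\qquad
\Sigma_{\max}=\max_{m'}\Sigma_{m'},
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Euclidean scalar product.

\section{Analysis of the dynamics}
\label{sec:dyn}

\subsection{Averaged evolution equations}

The recognition criterion of \cite{HK} is a statement about the average of Eq.~\eqref{eq:full}. As computed in Appendix~\ref{app:av}, this average is
\begin{equation}
\Delta\dot\vartheta_i=-\frac{\epsilon}{N}\sin\dth_i\,(\W\va)_i,\qquad
\W=\mathbf S-\frac M2\mathbf I.
\label{eq:av}
\end{equation}
Let a prime on a function denote its derivative with respect to the slow time $\tau=\epsilon t/N$. Then
\begin{equation}
\alpha_i'=(1-\alpha_i^2)\,(\W\va)_i.
\label{eq:alpha}
\end{equation}
The matrix $\W$ is symmetric, and its entries satisfy
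\begin{equation}
|W_{ij}|\leq M,\qquad W_{ii}=M/2.
\label{eq:W}
\end{equation}

\subsection{Binary fixed points and their margins}

By Eq.~\eqref{eq:alpha}, a pixel that is exactly $\pm1$ never moves. In particular, every binary pattern $\vx$ is a fixed point. Define its \emph{margin} as
\begin{equation}
\kappa(\vx)=\min_i\,\xi_i(\W\vx)_i.
\end{equation}
For a memorized pattern or its inverse, $\vx=\pm\va^{m'}$, the term $m=m'$ of the Hebbian sum contributes $N$, so
\[
\xi_i(\W\vx)_i=N-\frac M2+\sum_{m\neq m'}\xi_i\alpha_i^m\langle\va^m,\vx\rangle .
\]
Hence
\begin{equation}
\kappa(\pm\va^{m'})\geq N-\frac M2-\Sigma_{m'}.
\label{eq:margin}
\end{equation}

The attractors turn out to be exactly the binary patterns of positive margin. We deduce this in Appendix~\ref{app:attr}, and it plays no part in the next section.

\section{Basins of attraction and recognition}
\label{sec:basin}

\subsection{A ball inside the basin}

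\begin{theorem}
Let $\vx\in\{\pm1\}^N$, and let $\va(\tau)\in[-1,1]^N$ solve Eq.~\eqref{eq:alpha} with
\begin{equation}
M\sum_{j=1}^N|\alpha_j(0)-\xi_j|\leq\kappa(\vx).
\label{eq:ball}
\end{equation}
Then every $\alpha_i$ with $\alpha_i(0)\neq-\xi_i$ converges monotonically to $\xi_i$.
\end{theorem}

The excluded pixels stay at $-\xi_i$, so the theorem determines the limit of every trajectory that starts in the ball \eqref{eq:ball}.

For the proof, define the error $u_i$ of pixel $i$, its local field $h_i$, and the unused part $r$ of the margin:
\begin{gather*}
u_i=|\alpha_i-\xi_i|=1-\xi_i\alpha_i\in[0,2],\\
h_i=\xi_i(\W\va)_i,\qquad r=\kappa(\vx)-M\sum_j u_j.
\end{gather*}
The hypothesis is $r(0)\geq0$, and Eq.~\eqref{eq:alpha} reads
\begin{equation}
u_i'=-u_i(2-u_i)\,h_i.
\label{eq:u}
\end{equation}

\subsubsection{Every field is at least $r$}

Insert $\alpha_j=\xi_j-\xi_ju_j$ and use Eq.~\eqref{eq:W}. At every point of the cube,
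\begin{equation}
h_i=\xi_i(\W\vx)_i-\sum_j\xi_i\xi_jW_{ij}u_j\;\geq\; r+\frac M2u_i.
\label{eq:field}
\end{equation}

\subsubsection{$r$ stays above its initial value}

Put $c=M\sum_iu_i(2-u_i)\geq0$. Equations \eqref{eq:u} and \eqref{eq:field} give
\begin{equation}
r'=M\sum_iu_i(2-u_i)\,h_i\;\geq\; c\,r.
\label{eq:r}
\end{equation}
Thus $r(\tau)\geq r(0)\exp\int_0^\tau c\geq r(0)\geq0$.

\subsubsection{Every error dies out}

Equations \eqref{eq:u} and \eqref{eq:field} now give
\[
u_i'\leq-\frac M2\,u_i^2\,(2-u_i)\leq0.
\]
So $u_i$ decreases to a limit $\ell\geq0$. If $u_i(0)<2$ and $\ell>0$, then $u_i'\leq-\frac M2\ell^2(2-u_i(0))<0$ for all times, which is impossible for $u_i\geq0$. Hence $\ell=0$ whenever $u_i(0)<2$, and the theorem is proved.\hfill$\square$

\subsection{Guaranteed recognition}

\subsubsection{The criteria of Heger and Krischer}

Take $\vx=\va^{m'}$. Since $\sum_ju_j=N-\langle\va,\va^{m'}\rangle$, Eq.~\eqref{eq:margin} shows that the ball \eqref{eq:ball} contains all states with
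\begin{equation}
\boxed{\langle\va,\va^{m'}\rangle\geq\frac{M-1}{M}N+\frac{\Sigma_{m'}}{M}+\frac12.}
\label{eq:region}
\end{equation}
This is the lower bound on the basin given in Sec.~IV\,A of \cite{HK}, including the case of equality.

A binary input with $n^f$ wrong pixels has $\sum_ju_j=2n^f$. It satisfies Eq.~\eqref{eq:region} strictly if and only if
\begin{equation}
\boxed{n^f<n^*:=\frac{N-\Sigma_{m'}}{2M}-\frac14.}
\label{eq:crit}
\end{equation}
Replacing $\Sigma_{m'}$ by $\Sigma_{\max}$ gives a criterion that holds for all memorized patterns at once. For orthogonal patterns it becomes $n^f<N/(2M)-1/4$. These are the three criteria of Sec.~IV\,B of \cite{HK}.

A binary input is itself a fixed point of Eq.~\eqref{eq:alpha}. Any such criterion must therefore refer to slightly perturbed inputs, and the theorem says which perturbations are allowed. If each initial phase difference is within $\eta$ of its nominal value $0$ or $\pi$, then $\sum_ju_j(0)\leq2n^f+N\eta^2/2$. Consequently, under Eq.~\eqref{eq:crit}, \emph{every initialization with accuracy}
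\begin{equation}
\eta\leq2\sqrt{(n^*-n^f)/N}
\label{eq:tol}
\end{equation}
\emph{is recognized as $\va^{m'}$, unless some pixel starts exactly at its wrong value.} The exceptional initial phases form a set of measure zero, and for them recognition does fail.

\subsubsection{Rate of convergence}

For $0<u_i<2$, Eq.~\eqref{eq:u} says that the derivative of $\log[u_i/(2-u_i)]$ is $-2h_i\leq-2r(0)$. Let $\delta_i\in[0,\pi)$ be the distance of $\dth_i$ from its target value on the circle. Then $u_i/(2-u_i)=\tan^2(\delta_i/2)$, and so
\begin{equation}
\tan\frac{\delta_i(t)}2\leq e^{-\epsilon\,r(0)\,t/N}\tan\frac{\delta_i(0)}2.
\label{eq:rate}
\end{equation}
Convergence is thus exponential whenever Eq.~\eqref{eq:ball} is strict.

\subsubsection{Sharpness}

Let $\mathbf H$ be a Hadamard matrix of order $M$, and let $N=ML$ with $L$ odd. Split the pixels into $M$ blocks of size $L$, and put $\alpha_i^m=H_{mb}$ on block $b$. These patterns are orthogonal, so Eq.~\eqref{eq:crit} allows $(L-1)/2$ errors.

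Here $S_{ij}$ equals $M$ within a block and $0$ otherwise. Every binary pattern that is constant on blocks therefore has margin $N-M/2$. Now put $(L+1)/2$ errors into one block of $\va^1$. This input differs in only $(L-1)/2$ pixels from the pattern obtained by inverting that whole block. By the theorem, almost all nearby states converge to this wrong pattern. In general, the criterion cannot be relaxed by even one pixel.

\section{Discussion}
\label{sec:disc}

The proof has two ingredients.
\begin{enumerate}
\item \emph{A bound on the local fields.} This idea is old. In discrete Hopfield networks it gives the radius of direct attraction $N/(2M)$ for orthogonal patterns \cite{Personnaz}, and the margin is, up to normalization, the stability parameter of Krauth and M\'ezard \cite{Krauth}. Heger and Krischer also control the sign of each field. In Sec.~III\,D of \cite{HK} they explain heuristically that a dominant pattern drives each pixel to its correct value. Expanding around the target pattern reduces their chain of estimates to the single line \eqref{eq:field}.

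\item \emph{A closed inequality for the bound itself.} The quantity $r$ bounds all fields from below, and the fields in turn determine $r'$. This gives Eq.~\eqref{eq:r}, which is valid on the whole cube and replaces the confinement argument. The spare term $Mu_i/2$ then gives convergence pixel by pixel, even on the boundary of the ball. We never need to know which other fixed points or attractors exist.
\end{enumerate}
The second ingredient is what removes the Jacobian, the Lyapunov function and the uniqueness argument from the proof.

In the variables $\operatorname{artanh}\alpha_i$, Eq.~\eqref{eq:alpha} is Abe's version of the continuous Hopfield network \cite{Abe}. For such networks, the instability of interior fixed points and the basins of stable corners were studied in \cite{Atencia}. The basin estimates of \cite{Li,Ogranovich} concern different equations. The probabilistic capacity estimate in \cite{HK} is independent of the recognition criterion, and we do not revisit it.

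As an example, the non-orthogonal patterns simulated in \cite{HK} have $N=49$, $M=3$ and $\Sigma_{\max}=10$, so $n^*\geq6.25$. By Eq.~\eqref{eq:tol}, six errors are corrected for initial phase inaccuracies of up to $1/7$ radian. Heger and Krischer found inputs with seven errors that fail in simulations.

\section{Summary \& Outlook}
\label{sec:sum}

The basin bound and the recognition criteria for the mirrored network follow from two inequalities, \eqref{eq:field} and \eqref{eq:r}. The same argument shows that recognition is monotone in each pixel, bounds its duration, and describes the exceptional initial states exactly.

Appendix~\ref{app:av} carries the guarantee over to the unaveraged network for small coupling. It remains open to find a realistic bound on how large $\epsilon$ may be, and to treat noise and frequency mismatch.

\appendix

\section{Averaging}
\label{app:av}

\subsection{The averaged equation}

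Write $\vartheta_j^{[2]}=\psi_j$ and $\vartheta_j^{[1]}=\psi_j+\dth_j$. Each coupling term in Eq.~\eqref{eq:full} is a product of four sines and cosines. Therefore $\dot\psi_j=\Omega_j+\mathcal O(\epsilon)$ and
\[
\Delta\dot{\vec\vartheta}=\epsilon\sum_{\vec n}\vec F_{\vec n}(\Delta\vec\vartheta)\,e^{\mathrm i\langle\vec n,\vec\psi\rangle},
\]
where each $\vec n$ is a sum of four signed coordinate vectors.

Suppose that $\langle\vec n,\vec\Omega\rangle=0$. Since $3\Omega_{\min}>\Omega_{\max}$, two of the signs are positive and two are negative. Since the frequencies and their differences are distinct, the four terms cancel in pairs, so $\vec n=0$. The time average is thus $\vec F_0$, the mean over independent uniform angles $\psi_j$.

We need the mean of
\[
\cos(\psi_i+\dth_i)\sin(\psi_j+\dth_j)\sin\psi_k\sin\psi_l .
\]
It vanishes if some index occurs only once, and also if $j=i\neq k=l$. Two cases remain:
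\begin{align*}
j\neq i,\ \{k,l\}=\{i,j\}:&\quad-\tfrac14\sin\dth_i\cos\dth_j,\\
j=k=l=i:&\quad-\tfrac14\sin\dth_i\cos\dth_i.
\end{align*}
The first occurs twice, with weight $S_{ij}$. The second occurs once, with weight $S_{ii}=M=2W_{ii}$. The mean of $\dot\vartheta_i^{[1]}-\Omega_i$ is therefore $-\frac{\epsilon}{2N}\sin\dth_i\,(\W\va)_i$. Exchanging the two groups reverses its sign, and subtraction gives Eq.~\eqref{eq:av}.

\subsection{Return to the full equations}

This subsection goes beyond the statement in \cite{HK} and uses the standard averaging argument \cite{Sanders}. The variable
\[
\vec z=\Delta\vec\vartheta-\epsilon\sum_{\vec n\neq0}\frac{\vec F_{\vec n}(\Delta\vec\vartheta)\,e^{\mathrm i\langle\vec n,\vec\psi\rangle}}{\mathrm i\langle\vec n,\vec\Omega\rangle}
\]
obeys $\dot{\vec z}=\epsilon\vec F_0(\vec z)+\mathcal O(\epsilon^2)$, uniformly in all phases. By Gronwall's inequality, exact and averaged phase differences with the same initial values differ by at most $C(T)\epsilon$ for $0\leq t\leq T/\epsilon$.

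Let $\kappa(\vx)>0$, and fix an initial state that satisfies Eq.~\eqref{eq:ball} and has no pixel at $-\xi_i$. Let $B_\rho$ be the set on which all $\delta_i\leq\rho$. Take any $\rho\in(0,\pi)$ so small that $r\geq\kappa(\vx)/2$ on $B_\rho$. The averaged flow preserves $B_\rho$. By the theorem and Eq.~\eqref{eq:rate}, there is a $T$ such that it carries both $B_\rho$ and the initial state into $B_{\rho/2}$ in time $T/\epsilon$.

If $C(T)\epsilon\leq\rho/2$, induction shows that the exact solution lies in $B_\rho$ at all times $kT/\epsilon$, $k\geq1$, and in $B_{2\rho}$ in between. For sufficiently weak coupling, the solution of Eq.~\eqref{eq:full} therefore stays within $2\rho$ of the correct phase differences for all $t\geq T/\epsilon$.

\section{Attractors and unstable fixed points}
\label{app:attr}

By an attractor we mean a nonempty compact invariant set that attracts all trajectories from a neighborhood and contains no smaller set of this kind. We show that the attractors are exactly the binary patterns with $\kappa>0$. The converse direction streamlines the energy argument of Appendix~B of \cite{HK}.

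If $\kappa(\vx)>0$, the theorem shows that $\vx$ is asymptotically stable. By Eq.~\eqref{eq:margin}, this holds for all $\pm\va^m$ once $\Sigma_{\max}<N-M/2$.

Conversely, let $A$ be an attractor. The function $Q=\frac12\langle\va,\W\va\rangle$ satisfies
\[
Q'=\sum_i(1-\alpha_i^2)(\W\va)_i^2\geq0.
\]
Let $\vec p$ maximize $Q$ on $A$. Nearby states approach $A$ while $Q$ does not decrease, so $\vec p$ is a local maximum of $Q$ on the cube. Along the $i$th coordinate,
\[
Q(\vec p+s\hat e_i)-Q(\vec p)=s\,(\W\vec p)_i+\frac M4s^2.
\]
This parabola is strictly convex. A local maximum is possible only at an endpoint, $p_i=\pm1$, and only if $p_i(\W\vec p)_i>0$. Hence $\vec p$ is binary with $\kappa(\vec p)>0$, and minimality gives $A=\{\vec p\}$.

All other fixed points are unstable. At a fixed point with $|\alpha_i|<1$, we have $(\W\va)_i=0$. The Jacobian of Eq.~\eqref{eq:av} is symmetric and has the diagonal entry $\frac{\epsilon M}{2N}\sin^2\dth_i>0$, so it has a positive eigenvalue. At a binary point $\vx$ with $\xi_i(\W\vx)_i\leq0$, perturb pixel $i$ alone. The other pixels do not move, so $h_i\leq-Mu_i/2$, and $u_i$ grows to $2$ by Eq.~\eqref{eq:u}.

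\end{document}
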